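# Strong convergence and path length for split hierarchical optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana and Petrot proved weak convergence of a subgradient algorithm for the split hierarchical optimization problem, under hypotheses which force the generated sequence to have finite length. We give a deterministic algorithm, on a separable Hilbert space, that needs no hypothesis on its iterates. Suppose that the problem is solvable and that the tolerances of the algorithm meet a summability condition, which is automatic under the assumptions of Nimana and Petrot. Then the iterates converge strongly to a solution, and $\sum_k\|B(x_{k+1}-x_k)\|<\infty$ for any operator $B$, fixed in advance, in a Schatten class of exponent $p<2$. No deterministic method can guarantee this for a compact $B$ that is not Hilbert–Schmidt, or for the identity in infinite dimension. The algorithm stores all its cuts and evaluates nested integrals; we do not claim that it is efficient.

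## 1. Introduction

A hierarchical optimization problem on a real Hilbert space $\mathcal H_1$ has the form
$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in \operatorname{Fix}(T),\end{array}$$
where $f$ is convex and the constraint is accessible only through the operator $T$. The split version, introduced by Nimana and Petrot [12], asks for a minimizer whose image under a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ minimizes a second function $g$ over $\operatorname{Ran}(A)\cap\operatorname{Fix}(S)$. Denote the solution set by $\Gamma$. They studied the iteration
$$y_k=x_k+\gamma_kA^*(SAx_k-\alpha_kd_k-Ax_k),\qquad x_{k+1}=Ty_k-\alpha_kc_k, \tag{1.1}$$
with $d_k\in\partial g(SAx_k)$ and $c_k\in\partial f(Ty_k)$. Their main result [12, Theorem 3.1] gives weak convergence to a point of $\Gamma$ under the following hypotheses.

- **(H1)** $\Gamma\ne\emptyset$, the operators $T,S$ are cutters satisfying the demiclosed principle, and $f,g$ are real-valued, convex and lower semicontinuous.
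- **(H2)** $\partial f$ and $\partial g$ are bounded on bounded sets.
- **(H3)** $f(q)\le f(Tx)$ and $g(Aq)\le g(SAx)$ for all $q\in\Gamma$ and $x\in\mathcal H_1$.
- **(H4)** The $\gamma_k$ stay in a compact subset of $(0,1/\|A\|^2)$, and $\sum_k\alpha_k<\infty$.
- **(H5)** $\{x_k\}$ is bounded and $\|x_{k+1}-x_k\|/\alpha_k\to0$.

Hypothesis (H5) concerns the output of the method. Together with (H4) it implies
$$\sum_{k}\|x_{k+1}-x_k\|<\infty, \tag{1.2}$$
so convergence with finite length is in effect assumed. This leads us to ask how much of (1.2) an algorithm can guarantee from assumptions on the data alone.

Several results bear on this question. For subgradient methods over fixed point sets, Iiduka [9] proved convergence of bounded runs when an objective is strongly convex, or strictly convex in finite dimension. Boţ, Chenchene, Csetnek and Hulett [6] obtained weak convergence for bilevel problems under Hölderian growth or the Attouch–Czarnecki condition. Strong convergence can be enforced by projecting onto outer approximations [1, 3]. These results do not bound the length of the path. Böhm and Daniilidis [5] proved (1.2) in finite dimension for the proximal gradient method and for alternating projections.

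The closest work concerns *nested convex body chasing*, a case of a problem of Friedman and Linial [8]. There one selects points from decreasing convex sets, revealed one at a time, while moving as little as possible. In the unit ball of $\mathbb R^n$, Bubeck, Klartag, Lee, Li and Sellke [7] achieved total movement $O(\sqrt{n\log n})$, and the recent preprint [16] achieves the optimal order $\sqrt n$. Martínez-Rubio and Guzmán [11] connect chasing with convex optimization through movement bounds that depend on the number of steps. These bounds do not give a finite total when both the dimension and the number of steps are infinite.

In this paper $\mathcal H_1$ is separable, and we replace (1.1) by a method that uses the same information in each iteration. Under (H1) and (H3), its iterates converge strongly to a point of $\Gamma$. Moreover, for a prescribed operator $B$ with finite Schatten norm $\|B\|_p$, $1\le p<2$, and a parameter $R\ge\operatorname{dist}(x_1,\Gamma)$,
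$$\sum_k\|B(x_{k+1}-x_k)\|\le 2C_p\,\|B\|^{1-p/2}\|B\|_p^{p/2}\,R,$$
where $C_p$ depends only on $p$. Theorem 3.1 also allows any $R>0$, weakens demiclosedness to closedness, and replaces (H3) by a condition on the tolerances of the method. For each problem satisfying (H1), some choice of tolerances meets this condition. Theorem 3.2 gives the lower bound $\frac12\|B\|_2R$ for every deterministic method, so the critical exponent is $2$.

The main step is a chasing rule in infinite dimension. For $B=I$ on $\mathbb R^n$ it recovers the order $\sqrt n$ of [16]; we claim no novelty for that bound and do not use it. The construction draws on exponential weighting and on greedy transportation with spare capacity, an idea from Kalyanasundaram and Pruhs [10]. The test that activates the objective is of the type introduced by Polyak [14]. The lower bound adapts the cube construction of [8].

## 2. Mathematical preliminaries and problem formulation

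### 2.1. Mathematical preliminaries

Let $\mathcal H$ be a real Hilbert space. An operator $T:\mathcal H\to\mathcal H$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}(T)$. In that case $\|Tx-z\|\le\|x-z\|$. It satisfies the *demiclosed principle* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in\operatorname{Fix}(T)$. We call $T$ *closed* if this implication holds for strongly convergent sequences.

For a compact operator $B$ with singular values $s_i$, put $\|B\|_p=(\sum_is_i^p)^{1/p}$. Thus $\|B\|_2$ is the Hilbert–Schmidt norm. For the identity of an infinite-dimensional space we put $\|I\|_2=\infty$.

We use the following standard facts [2]. A real-valued lower semicontinuous convex function on $\mathcal H$ is continuous. Its subdifferential is nonempty and locally bounded, and its graph is sequentially closed for strong–weak convergence. For a proper lower semicontinuous convex $\Phi$, the Moreau envelope
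$$M(x)=\min_z\{\Phi(z)+\tfrac12\|z-x\|^2\}$$
is convex with a $1$-Lipschitz gradient. The minimizer $P(x)$ is nonexpansive in $x$, and
$$\Phi(z)+\tfrac12\|z-x\|^2\ge M(x)+\tfrac12\|z-P(x)\|^2\qquad(z\in\mathcal H). \tag{2.1}$$
We write $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere.

Let $(E,|\cdot|)$ be a finite-dimensional Euclidean space. For probability measures on $E$, let $W$ be the $1$-Wasserstein distance, $\mathrm{KL}$ the relative entropy, and $\mathrm{TV}(\pi,\pi')$ the mass of $(\pi-\pi')_+$. If a Borel map $h$ into a Euclidean space satisfies $|h(y)-h(y')|\le|y-y'|+e$, then
$$\Big|\int h\,d(\pi-\pi')\Big|\le W(\pi,\pi')+e\,\mathrm{TV}(\pi,\pi'). \tag{2.2}$$
To see this, couple $(\pi-\pi')_+$ and $(\pi-\pi')_-$ optimally. By Kantorovich–Rubinstein duality the cost is $W(\pi,\pi')$.

**Proposition 2.1.** *Let $V:E\to[0,\infty)$ be convex, and let $\mathcal N_x$ be the Gaussian measure with mean $x$ and covariance $\sigma^2I$. Put $Z(x)=\int e^{-V}d\mathcal N_x$ and $\mu_x=Z(x)^{-1}e^{-V}\mathcal N_x$. Then:*

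(i) [15] *$-\log Z$ is convex.*

(ii) [4, 13] *$W(\nu,\mu_x)^2\le2\sigma^2\,\mathrm{KL}(\nu|\mu_x)$ for every probability measure $\nu$.*

**Lemma 2.1.** *In the setting of Proposition 2.1:*

(i) *If $\nu\le4\mu_x$ is a probability measure, then $W(\nu,\mu_x)\le2\sigma$.*

(ii) *If $\mu_x(G)\ge\frac14$, then $\int\operatorname{dist}(y,G)\,d\mu_x(y)\le2\sigma$.*

(iii) *$W(\mu_x,\mu_{x'})\le|x-x'|$.*

*Proof.* Part (i) follows from $\mathrm{KL}(\nu|\mu_x)\le\log4$. Part (ii) follows by applying (i) to $\mu_x$ conditioned on $G$. For (iii), let $\bar y,\bar y'$ be the two means. Adding the transport inequalities for $\mu_x$ and $\mu_{x'}$ gives
$$W(\mu_x,\mu_{x'})^2\le\sigma^2\big(\mathrm{KL}(\mu_x|\mu_{x'})+\mathrm{KL}(\mu_{x'}|\mu_x)\big)=\langle x-x',\bar y-\bar y'\rangle\le|x-x'|\,W(\mu_x,\mu_{x'}).\qquad\square$$

### 2.2. Problem formulation

**Problem 2.1 (SHOP).** *Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $T$ and $S$ be operators on $\mathcal H_1$ and $\mathcal H_2$, and let $f:\mathcal H_1\to\mathbb R$ and $g:\mathcal H_2\to\mathbb R$. Find*
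$$x^*\in\operatorname*{arg\,min}_{\operatorname{Fix}(T)}f\qquad\text{with}\qquad Ax^*\in\operatorname*{arg\,min}_{\operatorname{Ran}(A)\cap\operatorname{Fix}(S)}g .$$

Put $\Omega=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S))$. If $q\in\Gamma$, then every $x\in\Omega$ satisfies $f(x)\ge f(q)$ and $g(Ax)\ge g(Aq)$. Hence a nonempty $\Gamma$ is exactly the set of minimizers of $f+g\circ A$ on $\Omega$. Denote the minimum by $v^*$, and define
$$\rho(x)=\|x-Tx\|+\|Ax-SAx\|,\qquad \omega(t)=\sup_{\rho(x)\le t}\frac{[\,v^*-f(Tx)-g(SAx)\,]_+}{1+\|x\|^2}.$$
The function $\omega$ measures how far nearly feasible points can undershoot the optimal value.

## 3. A centered subgradient-splitting algorithm and its convergence results

Throughout this section $\mathcal H_1$ is separable. Fix $x_1\in\mathcal H_1$, $R>0$, $p\in[1,2)$, and a nonzero operator $B$ from $\mathcal H_1$ into a Hilbert space with $\|B\|_p<\infty$. These data determine a rule $\operatorname{cen}$, constructed after Lemma 3.1. It assigns a point of $\operatorname{dom}\Phi_k$ to each chain $0=\Phi_1\le\dots\le\Phi_k$ of proper lower semicontinuous convex functions.

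**Algorithm 3.1 (Centered Subgradient-Splitting Method).**

**Initialization:** Choose positive tolerances $\{\delta_r\}_{r\ge1}$. Set $\Phi_1=0$ and $k=r=1$.

**Step 1:** Compute $Tx_k$ and $SAx_k$, and put
$$C_k=\{z:\langle x_k-Tx_k,z-Tx_k\rangle\le0,\ \langle Ax_k-SAx_k,Az-SAx_k\rangle\le0\}.$$

**Step 2:** If $\rho(x_k)>\delta_r$, put $\ell_k=0$. Otherwise take $c_k\in\partial f(Tx_k)$ and $d_k\in\partial g(SAx_k)$, put
$$\ell_k(z)=\frac{[\langle c_k,z-Tx_k\rangle+\langle d_k,Az-SAx_k\rangle]_+}{1+\|x_k\|^2},$$
and increase $r$ by one.

**Step 3:** Put $\Phi_{k+1}=\Phi_k+\iota_{C_k}+\ell_k$ and $x_{k+1}=\operatorname{cen}(\Phi_1,\dots,\Phi_{k+1})$. Increase $k$ by one and return to Step 1.

**Assumption 3.2.** *$\Gamma\neq\emptyset$, the operators $T,S$ are closed cutters, and $f,g$ are convex and lower semicontinuous.*

**Condition 3.3.** $\bar\omega:=\sum_{r\ge1}\omega(\delta_r)<\infty$.

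**Remark 3.1.** (i) Under (H3) we have $\omega\equiv0$, so all tolerances are admissible.

(ii) If $\omega(t)=O(t^\beta)$ as $t\downarrow0$ for some $\beta>0$, then $\delta_r=2^{-r}$ is admissible. Neither $\beta$ nor the constant has to be known.

(iii) Under (H1) alone, $\omega(t)\to0$ as $t\downarrow0$, so admissible tolerances exist, although they depend on the problem. Indeed, the subgradient inequalities at $q\in\Gamma$ and at $Aq$ bound the numerator of $\omega$ by a multiple of $1+\|x\|$. In particular $\omega$ is finite. Suppose that $\rho(z_n)\to0$ while the quotient at $z_n$ stays above a positive number. Then $\{z_n\}$ is bounded, and a subsequence converges weakly to some $z\in\Omega$. Along it $Tz_n\rightharpoonup z$ and $SAz_n\rightharpoonup Az$. By weak lower semicontinuity the numerator tends to $0$, a contradiction.

The construction of $\operatorname{cen}$ rests on the following lemma. It approximates a changing Gibbs measure at a transport cost that does not depend on the dimension.

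**Lemma 3.1.** *Let $0\le V_1\le V_2\le\cdots$ be finite convex functions on a Euclidean space $E$, and let $\mathcal N_x$ be as in Proposition 2.1. Put $Z_k=\int e^{-V_k}d\mathcal N_x$ and $\mu_k=Z_k^{-1}e^{-V_k}\mathcal N_x$. There are probability measures $\pi_k$, determined by $\mathcal N_x,V_1,\dots,V_k$, such that*
$$\tfrac12\mu_k\le\pi_k\le4\mu_k,$$
*and, for $k<l$ and $\Delta=\log(Z_k/Z_l)$,*
$$\sum_{i=k}^{l-1}W(\pi_i,\pi_{i+1})\le35\sigma(1+\Delta),\qquad \sum_{i=k}^{l-1}\mathrm{TV}(\pi_i,\pi_{i+1})\le9(1+\Delta).$$
*Their densities are jointly Borel in $x$ and the space variable.*

*Proof.* We divide the indices into phases, the first beginning at $1$. A phase that begins at $s$ consists of all $k\ge s$ with $Z_k\ge Z_s/2$. In this phase define the *capacity* $\nu_k=4Z_s^{-1}e^{-V_k}\mathcal N_x$. It decreases with $k$, and $2\mu_k\le\nu_k\le4\mu_k$. We put $\pi_s=\mu_s$ and maintain $\nu_k/4\le\pi_k\le\nu_k$, which gives the first assertion.

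To pass from $k$ to $k+1$ within a phase, keep $\min(\pi_k,\nu_{k+1})$ in place and move the *excess* $(\pi_k-\nu_{k+1})_+$ into the *room* $(\nu_{k+1}-\pi_k)_+$. The mass of the room exceeds that of the excess by at least $1$.

The move is made as follows. Partition $E$ into the lattice translates of a half-open cube of diameter $\sigma$, and list the lattice vectors $v_1,v_2,\dots$ by nondecreasing length. In round $t$, every cube $Q$ sends as much of its remaining excess as fits into the remaining room of $Q+v_t$. Mass is removed and added in proportion to the remaining densities.

Some cube $Q^*$ still has room after all rounds. Each $Q$ is therefore emptied no later than the round with $Q+v_t=Q^*$. The result is a probability measure $\pi_{k+1}$ with $\min(\pi_k,\nu_{k+1})\le\pi_{k+1}\le\nu_{k+1}$. This preserves the stated bounds and shows that
$$\nu_{k+1}-\pi_{k+1}\le(\nu_{k+1}-\pi_k)_+\le\nu_k-\pi_k. \tag{3.1}$$
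Only countably many Borel operations are involved, which gives measurability.

Fix an index $l'$ in the phase, and let $G$ be the union of the cubes charged by $\nu_{l'}-\pi_{l'}$. This measure has mass at least $1$ and is dominated by $4\mu_s$, so $\mu_s(G)\ge\frac14$. By (3.1), every cube of $G$ has room left after each step of the phase up to $l'$. In these steps, mass leaving $y$ therefore uses a lattice vector of length at most $\operatorname{dist}(y,G)+\sigma$, and travels at most $\operatorname{dist}(y,G)+2\sigma$.

The excess at step $k$ is at most $\nu_k-\nu_{k+1}$, so the excesses add up to at most $4\mu_s$. By Lemma 2.1(ii), and since $l'$ was arbitrary, a whole phase contributes at most $16\sigma$ to the first sum and at most $4$ to the second.

If a new phase begins at $i+1$, put $\Delta_i=\log(Z_i/Z_{i+1})$. Since $\mu_{i+1}\le e^{\Delta_i}\mu_i$, Lemma 2.1(i) and Proposition 2.1(ii) give
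$$W(\pi_i,\pi_{i+1})\le2\sigma+\sigma\sqrt{2\Delta_i}\le\sigma(3+\Delta_i).$$
Between $k$ and $l$ there are $a\le1+\Delta/\log2$ changes of phase. The two sums are thus at most $\sigma(16(a+1)+3a+\Delta)$ and $4(a+1)+a$. These imply the stated estimates. $\square$

We now construct $\operatorname{cen}$. By translation and scaling, we take $x_1=0$ and $\|B\|=1$ from here to the end of Lemma 3.4. Put
$$N=\|B\|_p^p\ge1,\qquad \kappa=512^{1/(2-p)},\qquad\lambda=R/\sqrt N .$$
Choose an orthonormal basis $\{e_i\}$ with $B^*Be_i=s_i^2e_i$ and $s_i\ge0$. If $s_i>0$, let $b_i$ be the smallest number of the form $\kappa^{-j}$, $j\ge0$, that is at least $s_i$. Give the remaining basis vectors the weights $b_i=\kappa^{-1},\kappa^{-2},\dots$ in turn.

For $j\ge0$ let $t_j=\kappa^{-2j}$ and $\tau_j=t_j-t_{j+1}$, and define
$$E_j=\operatorname{span}\{e_i:b_i^2\ge t_j\},\qquad |x|^2=\sum_ib_i^2\langle x,e_i\rangle^2,\qquad \|x\|_j^2=\sum_i\max\{1,b_i^2/t_j\}\langle x,e_i\rangle^2 .$$
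We give $E_j$ the Euclidean norm $|\cdot|$. Its dimension $n_j$ satisfies $1\le n_j\le N\kappa^{(j+1)p}+j\le2N\kappa^{(j+1)p}$. Each $\|\cdot\|_j$ is an equivalent Hilbert norm on $\mathcal H_1$, and
$$\|Bx\|\le|x|\le\|x\|=\|x\|_0\le\|x\|_j,\qquad |x|^2\le t_j\|x\|_j^2 .$$
On $E_j^\perp$, both $\|\cdot\|_j$ and $\|\cdot\|_{j+1}$ equal $\|\cdot\|$. On $E_j$ their squares are $|\cdot|^2/t_j$ and $|\cdot|^2/t_{j+1}$. Consequently
$$\|z-x\|_j^2=\min_{y\in E_j}\big\{\|z-y\|_{j+1}^2+|y-x|^2/\tau_j\big\}\qquad(x\in E_j,\ z\in\mathcal H_1). \tag{3.2}$$

Next put
$$\theta_j=\lambda^2\,256^j\,t_j,\qquad\sigma_j=\sqrt{\theta_j\tau_j},\qquad\varepsilon_j=\log(4\kappa)\sum_{i\ge j}\theta_in_i .$$
Since $256\kappa^{p-2}=\frac12$ and $\kappa\ge512$, we have
$$\varepsilon_j\le4\kappa^p\log(4\kappa)R^2\,2^{-j},\qquad\sigma_{j+1}\le\frac{\sigma_j}{64},\qquad\frac{\sigma_{j+1}}{\theta_{j+1}}=\frac1{16}\,\frac{\sigma_j}{\theta_j}. \tag{3.3}$$
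For $x\in E_j$, let $\mathcal N_{j,x}$ be the Gaussian measure on $E_j$ with mean $x$ and covariance $\sigma_j^2I$. Define
$$(L_jF)(x)=-\theta_j\log\int e^{-F/\theta_j}\,d\mathcal N_{j,x}.$$

Given a chain $\{\Phi_k\}$, let $M_j^k$ and $P_j^k$ be the Moreau envelope and the proximal map of $\Phi_k$ for the norm $\|\cdot\|_j$. On $E_j$ set
$$F_j^k=\lim_{J\to\infty}L_jL_{j+1}\cdots L_{J-1}M_J^k .$$
For each $j$ and $x\in E_j$, apply Lemma 3.1 to $\mathcal N_{j,x}$ and $V_k=F_{j+1}^k/\theta_j$, restricted to $E_j$. Call the resulting measures $\mu_{j,x}^k$ and $\pi_{j,x}^k$, and write $(\Pi_j^kh)(x)=\int h\,d\pi^k_{j,x}$. Finally set
$$m_j^k=\lim_{J\to\infty}\Pi_j^k\Pi_{j+1}^k\cdots\Pi_{J-1}^kP_J^k,\qquad \operatorname{cen}(\Phi_1,\dots,\Phi_k)=m_0^k(0).$$
For $\Phi_1=0$ all the measures are Gaussian and all the proximal maps are the identity, so $m_0^1(0)=0=x_1$.

**Lemma 3.2.** *Both limits exist uniformly on $E_j$. The functions $F_j^k$ are convex and nondecreasing in $k$. Moreover $F_j^k=L_jF_{j+1}^k$, $m_j^k=\Pi_j^km_{j+1}^k$, and, for $x\in E_j$,*
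$$0\le M_j^k(x)\le F_j^k(x)\le M_j^k(x)+\varepsilon_j, \tag{3.4}$$
$$\Phi_k(m_j^k(x))+\tfrac12\|m_j^k(x)-x\|_j^2\le M_j^k(x)+\varepsilon_j. \tag{3.5}$$

*Proof.* We omit $k$. By (3.2), the function $y\mapsto M_{j+1}(y)+|y-x|^2/(2\tau_j)$ on $E_j$ has minimum $M_j(x)$, attained at some $y^*$. It is $1/\tau_j$-strongly convex, and its gradient has Lipschitz constant $1/t_{j+1}+1/\tau_j=\kappa^2/\tau_j$. Its excess over the minimum thus lies between $|y-y^*|^2/(2\tau_j)$ and $\kappa^2|y-y^*|^2/(2\tau_j)$. Gaussian integration yields
$$M_j\le L_jM_{j+1}\le M_j+\theta_jn_j\log\kappa .$$
The operator $L_j$ preserves order, commutes with adding constants, and preserves convexity by Proposition 2.1(i). All assertions about $F_j$ follow, with the more precise bound
$$F_j\le M_j+\log\kappa\sum_{i\ge j}\theta_in_i. \tag{3.6}$$

Let $\pi=\pi_{j,x}$ have mean $\bar y$. It is dominated by a multiple of $\mathcal N_{j,x}$, so functions of polynomial growth are integrable. Proposition 2.1(ii) with $V=0$ and the bound $\pi\le4\mu_{j,x}$ give
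$$\frac{|\bar y-x|^2}{2\tau_j}\le\theta_j\mathrm{KL}(\pi|\mathcal N_{j,x})\le\theta_j\log4+F_j(x)-\int F_{j+1}\,d\pi. \tag{3.7}$$
Suppose that a Borel map $h$ satisfies $\Phi(h(y))+\frac12\|h(y)-y\|_{j+1}^2\le F_{j+1}(y)+a$ on $E_j$. Then $h$ has linear growth. By Jensen's inequality, (3.2) and (3.7),
$$\Phi(\Pi_jh(x))+\tfrac12\|\Pi_jh(x)-x\|_j^2\le F_j(x)+a+\theta_j\log4 .$$
The map $P_J$ satisfies the hypothesis with $a=0$. Iterating and using (3.6), we find that $h_{j,J}=\Pi_j\cdots\Pi_{J-1}P_J$ satisfies (3.5).

By (2.1), $\|h_{j,J}-P_j\|\le\sqrt{2\varepsilon_j}$ everywhere on $E_j$. For $J'>J$, the difference $h_{j,J'}-h_{j,J}$ is an average of $h_{J,J'}-P_J$, so its norm is at most $\sqrt{2\varepsilon_J}$. Hence the limit exists uniformly and satisfies the recursion. Inequality (3.5) passes to the limit by lower semicontinuity. $\square$

The next lemma is the key estimate. We write $\Phi_\infty=\sup_k\Phi_k$.

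**Lemma 3.3.** *With $C_p=64(1+4\kappa^p\log(4\kappa))$, every $q\in\operatorname{dom}\Phi_\infty$ satisfies*
$$\sum_{k\ge1}|m_0^{k+1}(0)-m_0^k(0)|\le C_p\sqrt N\Big(R+\frac{\|q\|^2+\Phi_\infty(q)}R\Big).$$

*Proof.* Fix a depth $J$. Put $u_J^k(y)=y$ on $E_J$, and $u_j^k=\Pi_j^ku_{j+1}^k$ for $j<J$. Lemma 2.1 gives $W(\pi^k_{j,x},\pi^k_{j,x'})\le|x-x'|+4\sigma_j$. By (2.2), (3.3) and downward induction,
$$|u_j^k(x)-u_j^k(x')|\le|x-x'|+5\sigma_j. \tag{3.8}$$
We claim that, for all $j\le J$, $x\in E_j$ and $k<l$,
$$\sum_{i=k}^{l-1}|u_j^{i+1}(x)-u_j^i(x)|\le64\sigma_j(1+\Delta),\qquad\text{where }\Delta=\frac{F_j^l(x)-F_j^k(x)}{\theta_j}. \tag{3.9}$$

This is trivial for $j=J$. Assume it for $j+1$, and abbreviate $\pi^i=\pi_{j,x}^i$, $\mu^i=\mu^i_{j,x}$ and $w^i=u_{j+1}^i$. Since $F_j^i=L_jF_{j+1}^i$, the number $\Delta$ is the one in Lemma 3.1. We have
$$|u_j^{i+1}(x)-u_j^i(x)|\le\Big|\int w^i\,d(\pi^{i+1}-\pi^i)\Big|+\int|w^{i+1}-w^i|\,d\pi^{i+1}.$$
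By (2.2), (3.8) and Lemma 3.1, the first terms add up to at most
$$(35\sigma_j+45\sigma_{j+1})(1+\Delta)\le36\sigma_j(1+\Delta). \tag{3.10}$$

For the second terms, write
$$|w^{i+1}-w^i|=\frac{64\sigma_{j+1}}{\theta_{j+1}}D^i+r^i,\qquad D^i=F_{j+1}^{i+1}-F_{j+1}^i\ge0 .$$
Jensen's inequality gives
$$\int D^i\,d\pi^{i+1}\le4\int D^i\,d\mu^{i+1}\le4\theta_j\log\int e^{D^i/\theta_j}d\mu^{i+1}=4\big(F_j^{i+1}(x)-F_j^i(x)\big).$$
By (3.3), the terms containing $D^i$ therefore contribute at most
$$\frac{64\sigma_{j+1}}{\theta_{j+1}}\cdot4\theta_j\Delta=16\sigma_j\Delta. \tag{3.11}$$

By the induction hypothesis, every sum of consecutive $r^i(y)$ is at most $64\sigma_{j+1}\le\sigma_j$. For $k\le i\le l$ define
$$\Lambda^i(y)=\max_{i\le n\le l}\ \sum_{i\le i'<n}r^{i'}(y).$$
Then $0\le\Lambda^i\le\sigma_j$, $\Lambda^l=0$ and $r^i\le\Lambda^i-\Lambda^{i+1}$. Summation by parts and Lemma 3.1 give
$$\sum_{i=k}^{l-1}\int r^i\,d\pi^{i+1}\le\int\Lambda^k\,d\pi^k+\sum_{i=k}^{l-1}\int\Lambda^i\,d(\pi^{i+1}-\pi^i)\le10\sigma_j(1+\Delta). \tag{3.12}$$
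Adding (3.10)–(3.12) proves (3.9).

We now let $J\to\infty$. We have $|P_J^k(y)-y|^2\le2t_JF_J^k(y)$, and (3.7) shows that $\Pi_j^kF_{j+1}^k\le F_j^k+\theta_j\log4$. Thus
$$\big|u_0^k(0)-(\Pi_0^k\cdots\Pi_{J-1}^kP_J^k)(0)\big|^2\le2t_J\big(F_0^k(0)+\varepsilon_0\big)\longrightarrow0 .$$
So (3.9), with $j=0$ and $x=0$, holds with $m_0^i$ in place of $u_0^i$. Since $\sigma_0\le\lambda$ and $\sigma_0/\theta_0\le1/\lambda$, inequality (3.4) bounds the series in the lemma by
$$64\lambda+\frac{64}\lambda\Big(\Phi_\infty(q)+\tfrac12\|q\|^2+\varepsilon_0\Big).$$
Substituting $\lambda=R/\sqrt N$ and using (3.3) finishes the proof. $\square$

It remains to show that the centers converge in the original norm, and to describe the position of the limit.

**Lemma 3.4.** *Suppose that $\operatorname{dom}\Phi_\infty\neq\emptyset$. Then:*

(i) *$m_0^k(0)$ converges strongly to a point $m\in\operatorname{dom}\Phi_\infty$.*

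(ii) *If $u\in\mathcal H_1$ and $\langle u,z-m\rangle\le0$ for all $z\in\operatorname{dom}\Phi_\infty$, then equality holds for all such $z$.*

*Proof.* (i) Take $q\in\operatorname{dom}\Phi_\infty$ and put $U_j(x)=\Phi_\infty(q)+\frac12\|q-x\|_j^2+\varepsilon_j$. By (3.4), $0\le F_j^k\le U_j$. Hence
$$\tfrac12e^{-U_{j+1}/\theta_j}\mathcal N_{j,x}\le\pi_{j,x}^k\le4e^{U_j(x)/\theta_j}\mathcal N_{j,x}. \tag{3.13}$$
By Lemma 3.1, $\pi_{j,x}^k$ converges in total variation to a probability measure $\pi_{j,x}^\infty$, which also satisfies (3.13). By (3.5), the maps $m_{j+1}^k$ have linear growth, uniformly in $k$. Together with the Gaussian domination in (3.13), this gives
$$m_j^k(x)-\int m_{j+1}^k\,d\pi_{j,x}^\infty\longrightarrow0. \tag{3.14}$$

Define $o_j(x)=\lim_{n}\sup_{k,l\ge n}\|m_j^k(x)-m_j^l(x)\|$. For $l>k$, inequality (2.1) gives
$$\tfrac12\|P_j^l(x)-P_j^k(x)\|^2\le M_j^l(x)-M_j^k(x).$$
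The envelopes increase and are bounded at $x$, so $\{P_j^k(x)\}_k$ is a Cauchy sequence. Since $\|m_j^k-P_j^k\|\le\sqrt{2\varepsilon_j}$, we get $o_j\le2\sqrt{2\varepsilon_j}$.

On the other hand, (3.14) and dominated convergence give $o_j(x)\le\int o_{j+1}\,d\pi^\infty_{j,x}$. Thus $\sup o_j\le\sup o_J\le2\sqrt{2\varepsilon_J}$ for all $J\ge j$, and so $o_j=0$.

Consequently $m_j^k(x)$ has a strong limit $m_j^\infty(x)$. By (3.14), (3.5) and the lower semicontinuity of each $\Phi_k$,
$$m_j^\infty(x)=\int m_{j+1}^\infty\,d\pi_{j,x}^\infty,\qquad \Phi_\infty(m_j^\infty(x))+\tfrac12\|m_j^\infty(x)-x\|_j^2\le U_j(x). \tag{3.15}$$
This proves (i) with $m=m_0^\infty(0)$.

(ii) Put $\varphi(z)=\langle u,z-m\rangle$. By (3.15), $\varphi\circ m_j^\infty\le0$ for every $j$. If $\varphi(m_j^\infty(x))=0$ at one point $x\in E_j$, then (3.13) and (3.15) force $\varphi\circ m_{j+1}^\infty=0$ almost everywhere on $E_j$. Starting from $\varphi(m)=0$, we obtain this conclusion for every $j$ by induction.

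Let $q\in\operatorname{dom}\Phi_\infty$, and let $q_j$ be its orthogonal projection onto $E_j$. Choose $y_j\in E_j$ such that $\|y_j-q_j\|_{j+1}\le2^{-j}$ and $z_j=m_{j+1}^\infty(y_j)$ satisfies $\varphi(z_j)=0$. Then
$$\|q-y_j\|_{j+1}\le\|q-q_j\|+2^{-j}\to0 .$$
By (3.15), the numbers $\|z_j-y_j\|_{j+1}$ are bounded. Hence $z_j-y_j$ is bounded in $\mathcal H_1$ and $|z_j-y_j|\to0$. All the weights $b_i$ are positive, so $z_j\rightharpoonup q$. Therefore $\varphi(q)=0$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $\mathcal H_1$ be separable, let $1\le p<2$ and $0<\|B\|_p<\infty$, and let $R>0$. Suppose that Assumption 3.2 and Condition 3.3 hold. Then the sequence generated by Algorithm 3.1 converges strongly to a point of $\Gamma$, and*
$$\sum_{k\ge1}\|B(x_{k+1}-x_k)\|\le C_p\,\|B\|^{1-p/2}\|B\|_p^{p/2}\Big(R+\frac{\operatorname{dist}(x_1,\Gamma)^2+\bar\omega}R\Big). \tag{3.16}$$

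*Proof.* Let $q\in\Gamma$. Since $T$ and $S$ are cutters, $q\in C_k$ for every $k$. If the test $\rho(x_k)\le\delta_r$ succeeds at iteration $k$, the subgradient inequalities give
$$\ell_k(q)\le\frac{[\,v^*-f(Tx_k)-g(SAx_k)\,]_+}{1+\|x_k\|^2}\le\omega(\delta_r).$$
The test succeeds at most once for each $r$. Thus every $\Phi_k$ is proper, the algorithm is well defined, and $\Phi_\infty(q)\le\bar\omega$.

Apply Lemma 3.3, undo the normalization of $x_1$ and $B$, and take the infimum over $q\in\Gamma$. This proves (3.16). By Lemma 3.4(i), $x_k$ converges strongly to some $x$.

Since $x_{k+1}\in\operatorname{dom}\Phi_{k+1}\subset C_k$, the Cauchy–Schwarz inequality gives
$$\|x_k-Tx_k\|\le\|x_{k+1}-x_k\|,\qquad\|Ax_k-SAx_k\|\le\|A(x_{k+1}-x_k)\|. \tag{3.17}$$
Hence $\rho(x_k)\to0$, $Tx_k\to x$ and $SAx_k\to Ax$. Closedness gives $x\in\Omega$.

Because $\rho(x_k)\to0$ and each $\delta_r$ is positive, the test succeeds infinitely often. The subdifferentials are locally bounded at $x$ and at $Ax$. Along a subsequence of successful iterations we therefore have $c_k\rightharpoonup c\in\partial f(x)$ and $d_k\rightharpoonup d\in\partial g(Ax)$.

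For $z\in\operatorname{dom}\Phi_\infty$ the series $\sum_k\ell_k(z)$ converges, so $\ell_k(z)\to0$. Passing to the limit along the subsequence gives
$$\langle c+A^*d,z-x\rangle\le0\qquad(z\in\operatorname{dom}\Phi_\infty).$$
By Lemma 3.4(ii), equality holds at $z=q$. Therefore
$$v^*=f(q)+g(Aq)\ge f(x)+g(Ax)+\langle c+A^*d,q-x\rangle=f(x)+g(Ax).$$
Since $x\in\Omega$, it follows that $x\in\Gamma$. $\square$

**Corollary 3.1.** *Let $\mathcal H_1$ be separable, and suppose that (H1) and (H3) hold. For every choice of its parameters, Algorithm 3.1 converges strongly to a point of $\Gamma$. Moreover:*

(i) *If $\dim\mathcal H_1=n$, $B=I$, $p=1$ and $R\ge\operatorname{dist}(x_1,\Gamma)$, then $\sum_k\|x_{k+1}-x_k\|\le2C_1\sqrt n\,R$.*

(ii) *If $0<\|A\|_p<\infty$ for some $p\in[1,2)$ and $B=A$, then*
$$\sum_k\|Ax_k-SAx_k\|\le\sum_k\|Ax_{k+1}-Ax_k\|<\infty .$$

*Proof.* Here $\bar\omega=0$. Use Theorem 3.1 and (3.17). $\square$

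To examine sharpness, fix $A$ and $x_1$, and consider the problems in which $f=g=0$, $S=I$, and $T$ is a cutter satisfying the demiclosed principle. They satisfy (H1)–(H3), and $\Gamma=\operatorname{Fix}(T)$. At step $k$, a *deterministic method* selects a point $y_k$, receives $Ty_k$, and outputs $x_{k+1}$. Each choice may depend in any way on the answers received so far. Outputs may repeat, so inner loops are allowed.

**Theorem 3.2.** *Let $B\neq0$ be compact or the identity, and let $R>0$. Suppose that the outputs of a deterministic method converge weakly to a point of $\Gamma$ on every problem of this class. Then there is such a problem with $\operatorname{dist}(x_1,\Gamma)\le R$ on which*
$$\sum_k\|B(x_{k+1}-x_k)\|\ge\tfrac12\|B\|_2\,R .$$
*In particular, the sum is infinite when $B$ is not Hilbert–Schmidt.*

*Proof.* We may take $x_1=0$. Let $e_1,e_2,\dots$ be an orthonormal basis of $(\ker B)^\perp$ with $B^*Be_i=s_i^2e_i$ and $s_i>0$. Then $\|Bx\|\ge s_i|\langle x,e_i\rangle|$. Choose $a_i>0$ with $\sum a_i^2=R^2$ and $\sum a_is_i=R\|B\|_2$. By $\ell^2$ duality, this is possible also when $\|B\|_2=\infty$.

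We answer the queries using shrinking boxes $\{\sum_iz_ie_i:z_i\in I_i\}$. Initially $I_1=[3a_1/4,a_1]$, and $I_i=[-a_i,a_i]$ for $i\ge2$. At a new query $y_k$, shrink $I_1$ to a nondegenerate closed interval that omits $\langle y_k,e_1\rangle$. Then answer with the projection of $y_k$ onto the current box $K_k$. A repeated query receives its earlier answer.

The other intervals shrink in stages. Stage 1 begins at $k=1$ with sign $\xi_1=1$. Stage $i$ ends at its first output with $\xi_i\langle x_k,e_i\rangle\ge a_i/2$. At that moment, if $e_{i+1}$ exists, choose a sign $\xi_{i+1}$ with $\xi_{i+1}\langle x_k,e_{i+1}\rangle\le0$. Replace $I_{i+1}$ by $\{\xi_{i+1}a_{i+1}\}$ and begin stage $i+1$.

The set $K=\bigcap_kK_k$ is nonempty, closed and convex, and lies in the ball of radius $R$. Define $T$ by our answers at the queried points and as the projection onto $K$ elsewhere. No queried point belongs to $K$ or is fixed by $T$. Every value of $T$ is a projection onto a closed convex superset of $K$. Hence $T$ is a cutter with $\operatorname{Fix}(T)=K$.

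Suppose that $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, and fix $k$. The points $y_1,\dots,y_k$ have nonzero residuals, so $z_n$ eventually differs from all of them. Then $Tz_n\in K_k$, and hence $z\in K_k$. Thus $z\in K$, and $T$ satisfies the demiclosed principle.

On this $T$ the method reproduces the run above, so $x_k$ converges weakly to a point of $K$. Once stage $i$ has begun, $\xi_i\langle z,e_i\rangle\ge3a_i/4$ for all $z\in K$, and therefore the stage ends. Its steps contribute at least $s_ia_i/2$ to the series. Summing over the stages completes the proof. $\square$

## 4. Examples

The following examples are worked analytically.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=\mathbb R^2$, $A=S=T=I$, $g=0$, $f(u,v)=\frac12u^2+|v|$ and $x_1=(1,1)$. Then (H1)–(H3) hold and $\Gamma=\{0\}$.

With steps $\alpha_k\in(0,1)$, iteration (1.1) gives $u_{k+1}=(1-\alpha_k)u_k$. If $\sum\alpha_k<\infty$, the first coordinate has a positive limit and the solution is missed. If $\sum\alpha_k=\infty$ and the selected subgradients have second coordinate $\pm1$, the path has infinite length. In contrast, by Corollary 3.1(i), Algorithm 3.1 with $B=I$ converges to $0$ with finite length for every selection of subgradients.

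**Example 4.2.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=S=I$, $g=0$, $f(x)=x$ and $Tx=\frac12(x+\max\{x,0\})$. Then $\Gamma=\{0\}$. For $x<0$ we have $f(Tx)=-\rho(x)<0$, so (H3) fails. However, $\omega(t)\le t$, and Theorem 3.1 applies with $\delta_r=2^{-r}$.

**Example 4.3.** Let $\mathcal H_1=\mathcal H_2=\ell^2$ and $Ae_i=i^{-\beta}e_i$, where $\beta>0$. Consider all problems with this $A$ that satisfy (H1) and (H3). There is a deterministic method that converges to a solution of each of them, with $\sum_k\|Ax_{k+1}-Ax_k\|<\infty$, if and only if $\beta>\frac12$. Indeed, for $\beta>\frac12$ some $p\in[1,2)$ has $p\beta>1$, and Corollary 3.1(ii) applies. For $\beta\le\frac12$ we have $\|A\|_2=\infty$, and Theorem 3.2 applies.

## 5. Conclusion

For separable $\mathcal H_1$, Algorithm 3.1 turns the weak convergence of [12, Theorem 3.1] into strong convergence and dispenses with (H2), (H4) and (H5). Hypothesis (H3) is replaced by the weaker Condition 3.3. For the class of problems satisfying (H1) and (H3), the finite length implicit in [12] can be guaranteed exactly when $\mathcal H_1$ is finite-dimensional. In infinite dimension it can still be guaranteed after applying any prescribed operator of Schatten exponent $p<2$.

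Two questions remain open. Our theorems do not decide the case of Hilbert–Schmidt operators that belong to no Schatten class of smaller exponent. We also do not know whether a method with bounded memory can have the same guarantees.
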